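# On the worst-case complexity of the two-metric adaptive projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine the worst-case complexity of the two-metric adaptive projection method (TMAP) of Wu and Xie for $\ell_1$-norm minimization. TMAP regularizes its Newton system by the $\delta$th power of the optimality residual, $\delta\in(0,1)$, and is known to converge with order $1+\delta$ under strict complementarity and an error bound. We show that the same exponent governs how slow the method can be. On a strongly convex LASSO problem in five variables, TMAP with exact Hessians and exact linear solves takes only unit steps and yet converges sublinearly, at the rate $k^{-1/\delta}$. To reach residual $\eta$, it needs $\Theta(m^{-1}\eta^{-\delta})$ iterations in the worst case on $m$-strongly convex problems, $\Theta(\eta^{-1-\delta})$ on convex problems and $\Theta(\eta^{-2-\delta})$ in general. All three are worse than the bounds for the proximal gradient method. We then add a diagonal term to the Newton system and use an Armijo linesearch. On a class of convex problems that includes LASSO and logistic regression, the resulting method has the complexity of the proximal gradient method. It keeps manifold identification and the local order $1+\delta$, solves one linear system per iteration, and needs no first-order safeguard.

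## 1 Introduction

We study algorithms for the problem
$$
\min_{x\in\mathbb R^n}\ \psi(x)\triangleq f(x)+h(x),\qquad h(x)=\gamma\|x\|_1, \tag{1}
$$
where $\gamma>0$ and $\nabla f$ is Lipschitz continuous. Progress is measured by the residual $\pi_k\triangleq\|x_k-\operatorname{prox}_h(x_k-\nabla f(x_k))\|$.

The proximal gradient method has well-known global rates for (1) [4, Chapter 10]. Proximal Newton methods converge superlinearly under an error bound [5, 6], but they solve a regularized quadratic program in each iteration. Cheaper Newton methods solve only linear systems, and often obtain their global guarantees from an accompanying proximal gradient step [7, 8].

Building on the two-metric projection method [2, 3], Wu and Xie [1] proposed a method that does without such a safeguard. Their *two-metric adaptive projection method* (TMAP) splits the coordinates into two blocks. One block takes a soft-thresholding step. The other takes a Newton step, regularized by $\mu_k=c\pi_k^\delta$ for small $\pi_k$, and is projected onto an orthant. A single linesearch serves both blocks. Wu and Xie prove that limit points are stationary. For convex $f$ with a locally Lipschitz Hessian, they also prove convergence of order $1+\delta$ under strict complementarity and an error bound. They give no rate outside this local regime.

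This raises a question. *Can TMAP be slower than the first-order method that would otherwise safeguard it, and if so, is a safeguard necessary?* We show that it can be much slower, and that a safeguard is nevertheless unnecessary. The table lists the number of iterations needed to reach $\pi_k\le\eta$.

| Setting | Proximal gradient | TMAP | Damped TMAP |
|---|---|---|---|
| bounded initial gap | $\mathcal O(\eta^{-2})$ | $\Theta(\eta^{-2-\delta})$ | $\mathcal O(\eta^{-2})$ |
| convex, bounded sublevel set | $\mathcal O(\eta^{-1})$ | $\Theta(\eta^{-1-\delta})$ | $\mathcal O(\eta^{-1})$ |
| $m$-strongly convex | $\mathcal O(m^{-1}\log\frac1\eta)$ | $\Theta(m^{-1}\eta^{-\delta})$ | $\mathcal O(m^{-1}\log\frac1\eta)$ |

The last column assumes that $f$ is convex with a regular Hessian (Assumption 5.1).

The closest earlier complexity results concern bound constraints and use scaled stationarity measures. In [9], Wu and Xie prove $\mathcal O(\eta^{-3})$ for the classical two-metric method and $\mathcal O(\eta^{-2})$ for a rescaled version. Both bounds require uniformly bounded scaling matrices, which TMAP deliberately avoids. Xie and Wright [10] obtain $\mathcal O(\eta^{-3/2})$ by switching between gradient projection and Newton-CG steps; see also [11]. The method of Zhou and Dai [12] needs no first-order safeguard, but it solves box-constrained subproblems.

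For proximal Newton methods, regularization with $\delta=1/2$ is beneficial and gives the global rate $\mathcal O(k^{-2})$ [13]. The slow examples for Newton's method in [14] are nonconvex, whereas all of ours have convex quadratic $f$. We know of no earlier complexity bound, upper or lower, for TMAP.

**Contribution**

1. We prove dimension-free upper bounds for TMAP that allow inexact solves and arbitrary bounded positive semidefinite Hessian approximations (Theorem 3.1).
2. We construct one family of LASSO problems that attains all three bounds. Its smallest member has five variables and shows that TMAP need not converge linearly on a fixed strongly convex problem (Theorem 3.2).
3. We show that a stricter linesearch alone does not remove the loss on convex problems (Proposition 4.1). Combined with a diagonal damping term it does, and the local order is unchanged (Theorems 5.1 and 5.2).

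**Organization** Section 2 recalls TMAP and collects basic estimates. Section 3 determines its complexity. Section 4 introduces the damped method, Section 5 analyzes it, and Section 6 concludes. Two proofs are deferred to Appendix A.

**Notation** Superscripts denote coordinates, $[\cdot]_I$ denotes a subvector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or operator norm. We write $X^*$ for the solution set, $\psi^*\triangleq\inf\psi$, $\Delta_k\triangleq\psi(x_k)-\psi^*$ and $K(\eta)\triangleq\min\{k\mid\pi_k\le\eta\}$. For $x^*\in X^*$, the active manifold $\mathcal M_*$ consists of the vectors that vanish wherever $x^*$ does. Strict complementarity (SC) means that $|\nabla_if(x^*)|<\gamma$ whenever $(x^*)^i=0$.

## 2 Preliminaries

**The TMAP iteration** The parameters are $\epsilon,c>0$ and $\delta,\sigma,\beta,\tau\in(0,1)$. When discussing a single iteration we usually drop the index $k$. Let $g=\nabla f(x)$ and $\epsilon_k=\min\{\epsilon,\pi\}$, and set
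$$
\begin{aligned}
I^{-+}&=\{i\mid x^i>\epsilon_k\}\cup\{i\mid 0\le x^i\le\epsilon_k,\ g^i\le-\gamma\},\\
I^{--}&=\{i\mid x^i<-\epsilon_k\}\cup\{i\mid -\epsilon_k\le x^i\le0,\ g^i\ge\gamma\}.
\end{aligned}
$$
Let $I^-=I^{-+}\cup I^{--}$, and let $I^+$ be its complement. Define $v\in\mathbb R^{I^-}$ by $v^i=g^i+\gamma$ on $I^{-+}$ and $v^i=g^i-\gamma$ on $I^{--}$. With $x^+=[x]_{I^+}$ and $g^+=[g]_{I^+}$, put
$$
G_t=\frac{x^+-\operatorname{prox}_{t\gamma\|\cdot\|_1}(x^+-tg^+)}{t},\qquad \nu=(\|v\|^2+\|G_1\|^2)^{1/2},\qquad \mu=c\nu^\delta .
$$
Given $H\succeq0$, the direction $p\in\mathbb R^{I^-}$ satisfies
$$
(H+\mu I)p=v+r,\qquad \|r\|\le\tau\min\{\mu\|p\|,\|v\|\}. \tag{2}
$$
The trial point $x(t)$ equals $\max\{x^i-tp^i,0\}$ on $I^{-+}$, $\min\{x^i-tp^i,0\}$ on $I^{--}$, and $x^+-tG_t$ on $I^+$. The next iterate is $x(t_k)$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
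$$
\psi(x)-\psi(x(t))\ge\sigma t\big((1-\tau)\mu\|p\|^2+\|G_t\|^2\big). \tag{T}
$$
We assume that no iterate is stationary, since otherwise the method stops.

**An Armijo test** Let $l(e)\triangleq(g^+)^Te+\gamma\|x^++e\|_1-\gamma\|x^+\|_1$ and $\Gamma_t\triangleq-l(-tG_t)$. The analogue for (1) of Bertsekas' rule [2] is
$$
\psi(x)-\psi(x(t))\ge\sigma\big(t\,v^Tp+\Gamma_t\big). \tag{A}
$$

**Problem classes** The following assumption is in force throughout.

**Assumption 2.1.** We have $\psi^*>-\infty$. For some $L\ge1$, $\nabla f$ is $L$-Lipschitz and $0\preceq H_k\preceq LI$ for all $k$.

We distinguish three settings.

- **(G)** Nothing more is assumed.
- **(C)** $f$ is convex, and $\operatorname{dist}(x,X^*)\le D$ whenever $\psi(x)\le\psi(x_0)$.
- **(S)** $f$ is $m$-strongly convex and $H_k\succeq mI$, where $0<m\le1$.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the parameters of the algorithm and on upper bounds for $L$, $\Delta_0$ and, in (C), $D$. They never depend on $n$, $k$, $m$ or $\eta$. We always take $\eta\le\min\{\epsilon,1/2\}$.

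**Basic estimates** Put $\lambda\triangleq(p^T(H+\mu I)p)^{1/2}$ and $B(d)\triangleq f(x+d)-f(x)-g^Td$.

**Lemma 2.1.** *Let $t\in(0,1]$, and let $d^-,d^+$ be the parts of $d=x(t)-x$ on $I^-,I^+$.*

*(i) $\nu\ge\pi$, with equality if $\pi\le\epsilon$.*

*(ii) $v^Tp\ge(1-\tau)\lambda^2\ge(1-\tau)\mu\|p\|^2$ and $\|v\|^2\le4(L+\mu)\lambda^2\le4(L+\mu)^2\|p\|^2$.*

*(iii) $t\|G_t\|\le\|G_1\|\le\|G_t\|$, $\ \Gamma_t\ge t\|G_t\|^2$, and $\Gamma_1\le\Gamma_t+\|G_1\|\|G_t\|$.*

*(iv) $|d^i|\le t|p^i|$ on $I^-$, and*
$$
\psi(x)-\psi(x(t))=-v^Td^-+\Gamma_t-B(d).
$$
*If $t|p^i|\le|x^i|$ for all $i$ with $|x^i|>\epsilon_k$, then $-v^Td^-\ge t\,v^Tp$.*

*In particular, (A) implies (T).*

*Proof.* (i) The $i$th entry of $R=x-\operatorname{prox}_h(x-g)$ is the median of $g^i-\gamma$, $x^i$ and $g^i+\gamma$. Also $[R]_{I^+}=G_1$. Let $i\in I^{-+}$. If $v^i\le x^i$, then $R^i=v^i$. Otherwise $0\le x^i\le R^i\le v^i$ and $v^i>0$. This forces $x^i>\epsilon_k$, hence $\pi>\epsilon_k$ and $\pi>\epsilon$. The case $i\in I^{--}$ is symmetric.

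(ii) By (2), $v^Tp=\lambda^2-r^Tp\ge\lambda^2-\tau\mu\|p\|^2$ and $\|v\|\le2\|(H+\mu I)p\|\le2(L+\mu)^{1/2}\lambda$.

(iii) The first claim is [4, Theorem 10.9]. By the definition of the proximity operator, $G_t\in\partial l(-tG_t)$, so $l(e)\ge-\Gamma_t+G_t^T(e+tG_t)$. Take $e=0$ and $e=-G_1$.

(iv) On $I^-$, the points $x$ and $x(t)$ lie in the same closed orthant, where $h$ is linear. This gives the identity, and the bound on $|d^i|$ holds because projection is nonexpansive. Under the extra condition, a coordinate $i\in I^{-+}$ can be truncated only if $x^i\le\epsilon_k$. Then $v^i\le0$ and $d^i\ge-tp^i$, so $-v^id^i\ge tv^ip^i$. Again $I^{--}$ is symmetric. ∎

**Lemma 2.2.** *Let $f$ be convex with strong convexity modulus $m\ge0$. Let $\pi\le\epsilon$ and $\rho=\operatorname{dist}(x,X^*)<\infty$. Then, for every $t\in(0,1]$,*
$$
\psi(x)-\psi^*\le\pi\rho-\tfrac m2\rho^2+\Gamma_t+\pi\|G_t\| .
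$$

*Proof.* Order the coordinates as $(I^-,I^+)$. Let $\tilde x=x-(0,G_1)$, and let $x^*$ be the solution nearest to $x$. We have $(v,G_1)-g\in\partial h(\tilde x)$. Adding the subgradient inequalities for $f$ at $x$ and for $h$ at $\tilde x$ gives
$$
\psi^*\ge\psi(x)-\Gamma_1+(v,G_1)^T(x^*-x)+\|G_1\|^2+\tfrac m2\rho^2 .
$$
Now apply Lemma 2.1(i) and (iii). ∎

**Lemma 2.3.** *Let $a>b>0$ and $\bar\chi\ge\eta$. Suppose that for each $k$ in a set $\mathcal K$ there is $\chi_k\in(\eta,\bar\chi]$ with $\Delta_k-\Delta_{k+1}\ge C_1\chi_k^a$ and $\Delta_{k+1}\le C_2\chi_k^b$. Then*
$$
|\mathcal K|\le1+\log_2\frac{\bar\chi}{\eta}+\frac{2^b}{1-2^{b-a}}\,\frac{C_2}{C_1}\,\eta^{b-a}.
$$

*Proof.* Consider the $k\in\mathcal K$ with $2^j\eta<\chi_k\le2^{j+1}\eta$. After the first of them, the gap is at most $C_2(2^{j+1}\eta)^b$. Each later one lowers the gap by at least $C_1(2^j\eta)^a$, and the gap never increases. So there are at most $1+2^b(C_2/C_1)(2^j\eta)^{b-a}$ of them. Sum over $0\le j\le\log_2(\bar\chi/\eta)$. ∎

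## 3 Worst-case complexity of TMAP

### 3.1 Upper bounds

Let $\vartheta\triangleq\min\{1,v^Tp/\|p\|^2\}$, with $\vartheta=1$ if $p=0$, and let
$$
\chi_k^2\triangleq\|v\|^2+\|G_{t_k}\|^2+\|x_{k+1}-x_k\|^2 .
$$

**Lemma 3.1.** *Let the linesearch use (T) or (A). If $\pi_k>\epsilon$, then $\Delta_k-\Delta_{k+1}\gtrsim1$. If $\pi_k\le\epsilon$, then*
$$
t_k\gtrsim\vartheta\gtrsim\pi_k^\delta,\qquad \pi_k\le\chi_k\lesssim\pi_k/\vartheta,\qquad \Delta_k-\Delta_{k+1}\gtrsim\pi_k^\delta\chi_k^2 .
$$

*Proof.* By Lemma 2.1, $B(d)\le\frac L2(t^2\|p\|^2+t\Gamma_t)$. Hence (A) holds whenever $t\le\min\{(1-\sigma)\vartheta/L,\ \epsilon_k/\|p\|\}$, and $t_k$ is at least $\beta$ times this minimum.

If $\pi\le\epsilon$, then $\vartheta\le\|v\|/\|p\|\le\epsilon_k/\|p\|$. So the second term can be the smaller one only if $\pi>\epsilon$ and $\|p\|>\epsilon$. In that case (T) gives a decrease of at least $\sigma\beta(1-\tau)\mu\epsilon\|p\|\gtrsim1$.

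In all other cases $t_k\gtrsim\vartheta$. By Lemma 2.1(ii),
$$
\vartheta\gtrsim\min\{1,\mu\}\ge\frac{\mu}{(L+\mu)^2},\qquad \vartheta\|p\|^2=\min\{\|p\|^2,v^Tp\}\gtrsim\frac{\|v\|^2}{(L+\mu)^2}.
$$
Thus (T) yields
$$
\Delta_k-\Delta_{k+1}\gtrsim\frac{\mu\,(\|v\|^2+\|G_{t_k}\|^2)}{(L+\mu)^2}\ge\frac{c\nu^{2+\delta}}{(L+c\nu^\delta)^2}. \tag{3}
$$
The last expression increases with $\nu$, which settles the case $\pi>\epsilon$.

Now let $\pi\le\epsilon$, so that $\mu=c\pi^\delta\lesssim1$ and $\vartheta\gtrsim\mu$. We have $\|x_{k+1}-x_k\|^2\le t_k^2(\|p\|^2+\|G_{t_k}\|^2)$, so (T) also gives a decrease $\gtrsim\mu\|x_{k+1}-x_k\|^2$. Together with (3), this proves the last claim. The bounds on $\chi_k$ follow from $\|G_1\|\le\|G_{t_k}\|\le\pi/t_k$ and $\|p\|\le\pi/\vartheta$. ∎

**Theorem 3.1.** *With either test, TMAP satisfies*
$$
K(\eta)\lesssim\eta^{-2-\delta}\ \text{ in (G)},\qquad K(\eta)\lesssim\eta^{-1-\delta}\ \text{ in (C)},\qquad K(\eta)\lesssim m^{-1}\eta^{-\delta}\ \text{ in (S)}.
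$$
*On each fixed problem in (S), $\|x_k-x^*\|=\mathcal O(k^{-1/\delta})$.*

*Proof.* By Lemma 3.1, every iteration with $\pi_k>\eta$ lowers the gap by $\gtrsim\eta^{2+\delta}$. This proves the bound in (G). The lemma also shows that there are $\lesssim1$ iterations with $\pi_k>\epsilon$.

Consider an iteration with $\pi_k\le\epsilon$. Then $\chi_k\lesssim\pi_k^{1-\delta}\lesssim1$. By Lemma 2.1(iv), $\Delta_{k+1}\le\Delta_k-\Gamma_{t_k}+\|v\|\|d\|+\frac L2\|d\|^2$. For convex $f$, Lemma 2.2 then gives
$$
\Delta_{k+1}\le\pi_k\rho-\tfrac m2\rho^2+L\chi_k^2 . \tag{4}
$$

In (C), inequality (4) gives $\Delta_{k+1}\lesssim\chi_k$. If $\pi_k>\eta$, the decrease is $\gtrsim\eta^\delta\chi_k^2$. Apply Lemma 2.3 with $(a,b)=(2,1)$.

In (S), we have $\vartheta\ge(1-\tau)m$, and hence $m\chi_k\lesssim\pi_k$. Put $\tilde\chi_k^2=\pi_k^2+m\chi_k^2$. By (4), $\Delta_{k+1}\lesssim\tilde\chi_k^2/m$. Moreover,
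$$
\tilde\chi_k^{2+\delta}\lesssim\pi_k^{2+\delta}+m^{1-\delta/2}(m\chi_k)^\delta\chi_k^2\lesssim\pi_k^\delta\chi_k^2\lesssim\Delta_k-\Delta_{k+1}.
$$
Lemma 2.3 with $(a,b)=(2+\delta,2)$ shows that $\pi_k\le\tilde\chi_k\le\eta$ for some $k\lesssim m^{-1}\eta^{-\delta}$. All later iterates satisfy $\frac m2\|x_j-x^*\|^2\le\Delta_j\lesssim\eta^2/m$, which gives the last assertion. ∎

### 3.2 Sublinear convergence and matching lower bounds

**Theorem 3.2.** *Fix $\gamma>0$ and any values of the parameters. Run TMAP with the test (T), with $H_k=[\nabla^2f]_{I_k^-\times I_k^-}$ and with $r_k=0$.*

*(i) There is a strongly convex LASSO problem in $\mathbb R^5$, depending only on $\gamma$, with the following property. For a nonempty open set of initial points, $t_k=1$ and $x_k\notin\mathcal M_*$ for all $k$, and*
$$
\pi_k\sim\big(\tfrac{17}{2}\,c\,\delta\,k\big)^{-1/\delta}\qquad(k\to\infty).
$$

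*(ii) Let $\eta$ be sufficiently small and let $\eta^2\le m\le1/416$. There are an $m$-strongly convex LASSO problem satisfying SC and an initial point, with $L=65$, $\Delta_0\le1$ and $D\le\eta/m$, for which $K(\eta)\gtrsim m^{-1}\eta^{-\delta}$.*

Part (ii) matches Theorem 3.1 in (S). The choices $m=\eta$ and $m=\eta^2$ match it in (C) and (G).

We first explain the idea. A coordinate at zero may enter $I^-$ although the Newton direction pushes it out of the orthant. This effect is well known, and [7] solves further linear systems to correct it. In TMAP the projection cancels the move of that coordinate, but the other coordinates move as if it had taken place. We let two such coordinates take turns, so that the resulting error persists. The error cancels the gradient of a variable in $I^+$ up to a relative amount of order $\mu$. That variable then barely moves, and (T) accepts the step because it asks only for a decrease of relative order $\mu$.

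**Problems on the nonnegative orthant** Let $\phi$ be a convex quadratic and set $f(x)=\phi(x)-\gamma\mathbf 1^Tx$. Then $\psi(x)=\phi(x)+2\gamma\sum_i\max\{-x^i,0\}$. If $\nabla^2\phi\succ0$, then $f(x)=\frac12\|Ax-b\|^2$ up to a constant, with $A=(\nabla^2\phi)^{1/2}$, so (1) is a LASSO problem. At any $x\ge0$ where all entries of $\nabla\phi$ are less than $2\gamma$, the definitions give $I^{--}=\emptyset$ and
$$
\begin{gathered}
\pi=\|\min\{x,\nabla\phi\}\|,\qquad I^+=\{i\mid x^i\le\epsilon_k,\ \nabla_i\phi>0\},\qquad v=[\nabla\phi]_{I^-},\\
x^i(t)=\max\{x^i-t\nabla_i\phi,0\}\quad\text{for }i\in I^+ .
\end{gathered}\tag{5}
$$

**The construction** Let $0<\varrho\le1/4$ and $N=\lceil(4\varrho)^{-2}\rceil$. The variables are $x=(s,u,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^N$. Put $\zeta=\mathbf 1^Tz/\sqrt N$ and $z^\perp=z-\zeta\mathbf 1/\sqrt N$. With $a_1=(4,5)$ and $a_2=(4,-5)$, define
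$$
\begin{aligned}
y&=s-(1,1)+u^1a_1+u^2a_2-(\zeta/2,\,0),\\
\phi(x)&=\tfrac12\|y\|^2+\tfrac12\|u\|^2+\tfrac\varrho2\,\zeta(u^1+u^2)+\tfrac\varrho2\,\zeta^2+\tfrac12\|z^\perp\|^2 .
\end{aligned}\tag{6}
$$

Since $|\varrho\zeta(u^1+u^2)|\le\frac\varrho2\zeta^2+\frac14\|u\|^2$, the Hessian of $\phi$ in the variables $(y,u,z)$ has eigenvalues in $[\varrho/2,5/4]$. The change of variables from $(s,u,z)$ is block triangular, with identity diagonal blocks and an off-diagonal block of squared norm $50$. It and its inverse therefore have squared norm at most $52$. Hence
$$
\tfrac{\varrho}{104}I\preceq\nabla^2\phi\preceq65I. \tag{7}
$$
The unique solution of (1) is $x^*=((1,1),0,0)$, and $\psi^*=0$.

For $\zeta>0$, write
$$
q=\varrho\zeta/2,\qquad\hat\pi=\sqrt{105}\,q,\qquad\hat\mu=c\hat\pi^\delta .
$$
Set $\alpha_*=102/(\frac54+\varrho)\in[68,82)$ and $\xi_*=265-\frac52\varrho\alpha_*$. Let $\mathcal S$ be the set of points with $u=0$, $z^\perp=0$, $0<q<\bar q$ and
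$$
y=q\big(4-2\alpha\hat\mu,\ \pm(5-\xi\hat\mu)\big),\qquad|\alpha-\alpha_*|<1,\quad|\xi-\xi_*|<1. \tag{8}
$$
The next lemma shows that $\mathcal S$ is invariant. Primes refer to the next iterate.

**Lemma 3.2.** *There is $\bar q>0$, independent of $\varrho$, with the following property. If $x\in\mathcal S$, then (T) holds strictly at $t=1$, $x'\in\mathcal S$, $\pi=\hat\pi(1+\mathcal O(\hat\mu))$, and*
$$
q'=q\big(1-\tfrac12\varrho\alpha\hat\mu\big),\qquad
\alpha'=102-\big(\tfrac14+\varrho\big)\alpha+\mathcal O(\hat\mu),\qquad
\xi'=265-\tfrac52\varrho\alpha+\mathcal O(\hat\mu). \tag{9}
$$
*The constants in $\mathcal O(\cdot)$ are absolute.*

*Proof.* We take $\bar q$, and hence $\hat\mu$, as small as needed. Exchanging $u^1$ with $u^2$ and reflecting $s^2$ about $1$ preserves $\phi$. The two signs in (8) thus lead to the same calculation, and we treat the minus sign.

*Step 1: the partition.* Let $w=2q-y^1/2=\alpha\hat\mu q>0$. We have $\nabla_s\phi=y$, $\nabla_z\phi=w\mathbf 1/\sqrt N$ and $\nabla_{u^j}\phi=q+a_j^Ty$. In particular,
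$$
\nabla_{u^1}\phi=-8q+\mathcal O(\hat\mu q),\qquad\nabla_{u^2}\phi=42q+\mathcal O(\hat\mu q).
$$
Both entries of $s$ are at least $1-5q$, and $w<\zeta$. So (5) applies and gives
$$
\pi^2=\|y\|^2+(\nabla_{u^1}\phi)^2+w^2=105q^2(1+\mathcal O(\hat\mu)).
$$
Thus $\epsilon_k=\pi$ and $\mu=\hat\mu+\mathcal O(\hat\mu^2)$. Every entry of $z$ equals $2q/(\varrho\sqrt N)\le8q<\pi$. Therefore $I^-$ consists of $s^1,s^2,u^1$, and $I^+$ consists of $u^2$ and the entries of $z$.

*Step 2: the direction.* System (2) reads
$$
(1+\mu)p_s+p_ua_1=y,\qquad a_1^Tp_s+(42+\mu)p_u=q+a_1^Ty. \tag{10}
$$
For $\mu=0$ and $y=q(4,-5)$, its unique solution is $p_s=(0,-10q)$, $p_u=q$. Hence $p=q(0,-10,1)+\mathcal O(\hat\mu q)$. Subtracting $a_1^T$ times the first equation from the second gives the sharper formula
$$
p_u=q+\mu(a_1^Tp_s-p_u)=q\big(1-51\hat\mu+\mathcal O(\hat\mu^2)\big).
$$

*Step 3: the unit step.* Since $p_u>0$ and $\nabla_{u^2}\phi>0$, we get $u'=0$. No other coordinate is truncated, so $s'=s-p_s$, $\zeta'=\zeta-w$ and $(z')^\perp=0$. This gives the formula for $q'$, and also $\hat\mu'=\hat\mu+\mathcal O(\hat\mu^2)$. By (10),
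$$
y'=p_ua_1+\mu p_s+(w/2,0)=q\big(4-(204-\tfrac\alpha2)\hat\mu,\ 5-265\hat\mu\big)+\mathcal O(\hat\mu^2q).
$$
Dividing by $q'$ proves the rest of (9). It follows that
$$
|\alpha'-\alpha_*|\le\tfrac12|\alpha-\alpha_*|+\mathcal O(\hat\mu),\qquad|\xi'-\xi_*|\le\tfrac58|\alpha-\alpha_*|+\mathcal O(\hat\mu), \tag{11}
$$
so $x'\in\mathcal S$.

*Step 4: acceptance.* By (8), $\frac12\|y\|^2=q^2\big(\frac{41}2-(8\alpha+5\xi)\hat\mu+\mathcal O(\hat\mu^2)\big)$. We have $q'\le q$, $|\alpha-\alpha'|<2$ and $|\xi-\xi'|<2$. So this term of $\phi$ increases by at most $(26+\mathcal O(\hat\mu))\hat\mu q^2$. The only other nonzero term, $\frac\varrho2\zeta^2$, decreases by
$$
2qw-\tfrac\varrho2w^2=(2\alpha+\mathcal O(\hat\mu))\hat\mu q^2 .
$$
Since $\alpha>67$, we obtain $\psi(x)-\psi(x')\ge(108-\mathcal O(\hat\mu))\hat\mu q^2$. The right side of (T) is at most $\mu\|p\|^2+w^2=(101+\mathcal O(\hat\mu))\hat\mu q^2$. ∎

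*Proof of Theorem 3.2.* Along an orbit in $\mathcal S$, formula (9) gives
$$
\hat\pi_{k+1}^{-\delta}-\hat\pi_k^{-\delta}=\tfrac12c\delta\varrho\,\alpha_k\big(1+\mathcal O(\hat\mu_k)\big)\in[33\,c\delta\varrho,\ 42\,c\delta\varrho], \tag{12}
$$
after decreasing $\bar q$ if necessary.

(i) Take $\varrho=1/4$, so that $N=1$ and $\alpha_*=68$. By (12), $\hat\mu_k\to0$, and then $\alpha_k\to68$ by (11). Summing (12) gives $\pi_k^{-\delta}/k\to\frac{17}2c\delta$. Since $z_k>0$, no iterate lies in $\mathcal M_*$.

The set $\mathcal S$ is open in the subspace $\{u=0\}$. Consider initial points with $u>0$ that are close to a given point of $\mathcal S$. The inequalities that determine the partition, the truncations and the acceptance are all strict. So the first iteration takes a unit step, sets $u$ to zero and, by continuity, lands in $\mathcal S$. These initial points form an open subset of $\mathbb R^5$.

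(ii) Take $\varrho=104m$ and $x_0\in\mathcal S$ with $\hat\pi_0=4\eta$. By (7), the problem is $m$-strongly convex with $L=65$. Furthermore,
$$
\Delta_0\le\tfrac{41}2q_0^2+2q_0^2/\varrho\le8q_0^2/\varrho\le\eta^2/(52m)<1,
$$
and we may take $D=(2\Delta_0/m)^{1/2}<\eta/m$. By (12), we have $\hat\pi_k\ge2\eta$, and hence $\pi_k>\eta$, for all
$$
k\le\frac{2^{-\delta}-4^{-\delta}}{42\,c\delta\varrho}\,\eta^{-\delta}.
$$

Finally, add $\varsigma(\mathbf 1^Tu+\mathbf 1^Tz)$ to $\phi$, where $0<\varsigma<2\gamma$. The Hessian and the solution are unchanged, and SC now holds. By the strictness noted above, finitely many iterates depend continuously on $\varsigma$ near $0$. So all the assertions survive for small $\varsigma$. ∎

**Remark 1.** The LASSO experiments in [1] use $c=0.1$ and $\delta=0.7$. With these values, the asymptotic formula in (i) reaches $10^{-10}$ at $k\approx1.7\times10^7$. There is no conflict with the local theorem of [1]. SC fails in (i), and in (ii) the superlinear phase begins only after the slow phase.

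## 4 Damped Two-Metric Adaptive Projection Method

On the orbit above, $v^Tp\approx42q^2$, so (A) would reject the unit step. One might hope that replacing (T) by (A) is enough. The next result, proved in Appendix A, shows that it is not.

**Proposition 4.1.** *Run TMAP with exact Hessians and exact solves. Choose $t_k$ either by backtracking with (A) or by minimizing $\psi(x_k(t))$ over $[0,1]$. For every sufficiently small $\eta$, there is a problem in (C), with quadratic $f$, $L=4$, $\Delta_0\le1$ and $D=1$, on which $K(\eta)\gtrsim\eta^{-1-\delta}$.*

The direction must therefore change as well. In both examples the harm is done by coordinates near zero. Near a solution satisfying SC, on the other hand, the Newton block contains only coordinates far from zero. This suggests damping each coordinate according to its distance from zero:
$$
H_k\triangleq[\nabla^2f(x_k)]_{I_k^-\times I_k^-}+\Lambda_k,\qquad
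\Lambda_k\triangleq\operatorname{Diag}\left(\frac{\epsilon_k^2}{\max\{\epsilon_k,|x_k^i|\}^2}\right)_{i\in I_k^-}. \tag{13}
$$
Diagonal terms of this kind come from affine-scaling methods [15, 16], and related scalings appear in [9, 10]. Here the weight is capped at $1$, so coordinates can leave zero. It is also tied to the residual, so it fades on the support of the solution.

> **Algorithm 1** (Damped TMAP). For $k=0,1,\dots$:
>
> 1. Compute $\epsilon_k$, the index sets, $v$ and $\mu$ as in Section 2.
> 2. Compute $p$ satisfying (2), with $H_k$ given by (13).
> 3. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ satisfying (A).
> 4. Set $x_{k+1}=x_k(t_k)$.

The damping adds $\mathcal O(|I_k^-|)$ operations to each Hessian-vector product.

## 5 Convergence property

**Assumption 5.1.** The function $f$ is convex and twice continuously differentiable. For some $L_H\ge0$, one of the following holds:

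(a) $\nabla^2f(x')\preceq e^{L_H\|x'-x\|}\nabla^2f(x)$ for all $x,x'$;

(b) $\nabla^2f$ is $L_H$-Lipschitz and $\delta\le2/3$.

**Remark 2.** Condition (a) allows every $\delta\in(0,1)$. It holds for LASSO with $L_H=0$, and for logistic regression with $L_H$ equal to the largest norm of a data vector; see [17]. Since $0\preceq\Lambda_k\preceq I$, the matrices (13) satisfy Assumption 2.1 once $L$ is increased by $1$. From now on, hidden constants may also depend on $L_H$.

### 5.1 Global complexity

The key point is that the damping controls the effect of the projection in terms of $\lambda$.

**Lemma 5.1.** *Under Assumption 5.1, every iteration of Algorithm 1 satisfies*
$$
\Delta_k-\Delta_{k+1}\gtrsim\Phi_k\triangleq\epsilon_k^2+\epsilon_k\|G_{t_k}\|+\Gamma_{t_k}.
$$

*Proof.* Let $\bar H=[\nabla^2f(x)]_{I^-\times I^-}$, and suppose that $t\le1$ and $t\lambda\le\epsilon_k$. Since $p^T\Lambda p\le\lambda^2$,
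$$
t|p^i|\le t\lambda|x^i|/\epsilon_k\le|x^i|\quad\text{if }|x^i|>\epsilon_k,\qquad\sum_{i\in I^-,\ |x^i|\le\epsilon_k}(p^i)^2\le\lambda^2 .
$$
So only coordinates with $|x^i|\le\epsilon_k$ can be truncated, and $d^-=-tp+e$ with $\|e\|\le t\lambda$. Consequently
$$
(d^-)^T\bar Hd^-\le2(1+L)t^2\lambda^2,\qquad\|d^-\|\le t\lambda\mu^{-1/2}\le\epsilon_k\mu^{-1/2}.
$$

Extend $d^\pm$ by zero to $\mathbb R^n$, and recall that $\mu\ge c\epsilon_k^\delta$. In case (a), $\|d^-\|\lesssim1$, so
$$
B(2d^-)\le2\exp(2L_H\|d^-\|)\,(d^-)^T\bar Hd^-\lesssim t^2\lambda^2 .
$$
In case (b), $\|d^-\|^3\le t^2\lambda^2\epsilon_k\mu^{-3/2}\lesssim t^2\lambda^2$ because $\delta\le2/3$, so
$$
B(2d^-)\le2(d^-)^T\bar Hd^-+\tfrac43L_H\|d^-\|^3\lesssim t^2\lambda^2 .
$$
In both cases $B(2d^+)\le2Lt^2\|G_t\|^2\le2Lt\Gamma_t$. Convexity of $B$ and Lemma 2.1(ii) give
$$
B(d)\le\tfrac12B(2d^-)+\tfrac12B(2d^+)\le Ct\,(t\,v^Tp+\Gamma_t)
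$$
with $C\lesssim1$. By Lemma 2.1(iv), test (A) holds if in addition $t\le(1-\sigma)/C$. Hence $t_k\gtrsim\min\{1,\epsilon_k/\lambda\}$.

Let $E^2=\lambda^2+\|G_{t_k}\|^2$. By Lemma 2.1, $E^2\ge\nu^2/(4(L+c\nu^\delta))$. This bound increases with $\nu$, and $\nu\ge\epsilon_k$, so $E\gtrsim\epsilon_k$. It follows that $t_k\gtrsim\epsilon_k/E$. Now (A) and $\Gamma_{t_k}\ge t_k\|G_{t_k}\|^2$ yield
$$
\Delta_k-\Delta_{k+1}\gtrsim t_kE^2+\Gamma_{t_k}\gtrsim\epsilon_kE+\Gamma_{t_k}\gtrsim\Phi_k .
$$
∎

**Theorem 5.1.** *Under Assumption 5.1, Algorithm 1 satisfies*
$$
K(\eta)\lesssim\eta^{-2}\ \text{ in (G)},\qquad K(\eta)\lesssim\eta^{-1}\ \text{ in (C)},\qquad K(\eta)\lesssim m^{-1}\log(1/\eta)\ \text{ in (S)}.
$$

*Proof.* Lemma 5.1 gives the first bound. It also shows that there are $\lesssim1$ iterations with $\pi_k>\epsilon$. For the other iterations, $\pi_k^2\le\Phi_k\lesssim\Delta_k\lesssim1$, and Lemma 2.2 gives
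$$
\Delta_k\le\pi_k\rho-\tfrac m2\rho^2+\Phi_k .
$$
In (C), this implies $\Delta_{k+1}\le\Delta_k\lesssim\Phi_k^{1/2}$. Apply Lemma 2.3 to the numbers $\Phi_k^{1/2}$ with $(a,b)=(2,1)$.

In (S), it implies $\Delta_k\le2\Phi_k/m$, so $\Delta_k-\Delta_{k+1}\gtrsim m\Delta_k$. The last bound follows because $\pi_k^2\lesssim\Delta_k$. ∎

In particular, Algorithm 1 converges at least linearly on the problem of Theorem 3.2(i).

### 5.2 Manifold identification and local superlinear convergence

The damping preserves the local behavior established in [1].

**Theorem 5.2.** *Let $f$ be convex and twice continuously differentiable, and let $\sigma\le1/2$. Suppose that $x^*\in X^*$ is a limit point of Algorithm 1 and that:*

- *SC holds at $x^*$;*
- *$\operatorname{dist}(x,X^*)=\mathcal O(\|x-\operatorname{prox}_h(x-\nabla f(x))\|)$ for $x$ near $x^*$;*
- *the restriction of $f$ to $\mathcal M_*$ has a Lipschitz Hessian near $x^*$.*

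*Then $x_k\to x^*$. For all large $k$, we have $x_k\in\mathcal M_*$, $t_k=1$ and*
$$
\|x_{k+1}-x^*\|=\mathcal O(\|x_k-x^*\|^{1+\delta}).
$$

The proof, given in Appendix A, follows the local argument of [1]. The additional points are that $\Lambda_k=\mathcal O(\pi_k^2)$ is negligible against $\mu_k$, and that the stricter test (A) still accepts the unit step.

## 6 Conclusion

The exponent $\delta$ that gives TMAP its local order $1+\delta$ also determines its worst case. It costs a factor $\eta^{-\delta}$ on general and on convex problems, and it replaces $\log(1/\eta)$ by $\eta^{-\delta}$ on strongly convex ones. Under Assumption 5.1, a diagonal damping term and an Armijo test remove this loss and keep the local order.

The slow examples are specially tuned, and they say nothing against the typical performance reported in [1]. We have not tested Algorithm 1 numerically. Two questions remain open. The examples in Theorem 3.2(ii) have dimension of order $m^{-2}$, and we do not know the sharp dependence on $m$ in fixed dimension. We also do not know whether the restriction $\delta\le2/3$ in Assumption 5.1(b) is necessary.

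## Appendix A Proofs

**Proof of Proposition 4.1** We construct an orbit along which $\pi_k=2\eta$ exactly.

*The constants.* Put $\mu=c(2\eta)^\delta$, $J=3\mu+2\mu^2$ and $\theta_0=(1-\sigma)(1-\beta)/2$. Let $t_*$ be the power of $\beta$ in $[8\mu/\theta_0,\ 8\mu/(\beta\theta_0))$, and let $\theta=2J/t_*-2\mu$. For small $\eta$,
$$
t_*\le\theta_0,\qquad\mu<\tfrac34\beta\theta_0-2\mu\le\theta\le\theta_0 .
$$
Set $\varkappa=1-\beta$ for backtracking and $\varkappa=1$ for the exact linesearch. Define $a,P,w>0$ by
$$
P=2a/t_*,\qquad w^2=\varkappa aP,\qquad a^2+(1-\theta)^2a^2+w^2=4\eta^2 .
$$
As $\eta\to0$, we have $w\sim2\eta$, $a=\mathcal O(\eta\mu^{1/2})$ and $P=\mathcal O(\eta\mu^{-1/2})=o(1)$.

*The problem.* Take $N=\lceil\eta^{-2}\rceil$ and $x=(s,u,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^N$, with $\zeta$ and $z^\perp$ as in Section 3.2. Let $f=\phi-\gamma\mathbf 1^Tx$, where
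$$
\phi(x)=\tfrac12(s-1+u^1-u^2)^2+\tfrac\mu2\|u\|^2+\theta a(u^1+u^2)+w\zeta+\tfrac12\|z^\perp\|^2 .
$$
Its Hessian has norm at most $4$. Start at $s=1-a$, $u=0$, $z^\perp=0$ and $\zeta=1/2$.

For small $\eta$ we have $a,w\le\gamma$, and therefore
$$
\psi(x)\ge\tfrac12(s-1+u^1-u^2)^2+\tfrac\mu2\|u\|^2+w|\zeta|+\tfrac12\|z^\perp\|^2
$$
on the whole space. So the solution is $(1,0,0)$, and $\Delta_0=(a^2+w)/2\le1$. On the initial sublevel set, $|\zeta|\le\frac12+o(1)$, while $s-1$, $u$ and $z^\perp$ are $\mathcal O((\eta/\mu)^{1/2})=o(1)$. Thus $D=1$ is valid.

*The orbit.* Consider a point with $s=1-a$, $u=0$, $z^\perp=0$ and $w\le\zeta\le1/2$. By (5), $\pi=2\eta$, the set $I^-$ consists of $s$ and $u^1$, and $v=(-a,-(1-\theta)a)$. The Newton matrix is $\begin{pmatrix}1+\mu&1\\1&1+2\mu\end{pmatrix}$, with determinant $J$. Hence
$$
p_s=-a(\theta+2\mu)/J=-P,\qquad p_u=a(\theta+\mu\theta-\mu)/J>0 .
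$$
Since $0\le P-p_u\le a$,
$$
v^Tp=\theta aP+(1-\theta)a(P-p_u)\le(\theta+t_*/2)\,aP\le2\theta_0aP .
$$
For $t\in[0,1]$, the vector $u$ stays at zero and no other coordinate is truncated. Therefore $\Gamma_t=tw^2$ and
$$
\psi(x)-\psi(x(t))=t(aP+w^2)-\tfrac12t^2P^2=t\,aP\,(1+\varkappa-t/t_*).
$$

If $\varkappa=1$, this decrease is largest at $t=t_*$. If $\varkappa=1-\beta$, it is negative for $t\ge t_*/\beta$. At $t=t_*$ it equals $t_*w^2$, and (A) holds there because $v^Tp\le2\theta_0aP=(1-\sigma)w^2$. So both rules choose $t_*$.

The next point has $s=1+a$ and $u=0$, and $\zeta$ has dropped by $t_*w$. The map $(s,u^1,u^2)\mapsto(2-s,u^2,u^1)$ preserves $\phi$, so the calculation repeats as long as $\zeta\ge w$. Hence
$$
K(\eta)\ge\frac{1/2-w}{t_*w}\gtrsim\eta^{-1-\delta}.
$$
∎

**Proof of Theorem 5.2** Let $S$ be the support of $x^*$. In this proof, constants may depend on the problem.

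*Identification.* Let $x=x_k$ be close to $x^*$, so that $\pi$ is small and $\mu=c\pi^\delta$. For $i\in S$, $|x^i|$ is bounded away from zero, so $i\in I^-$ and $\Lambda_{ii}=\mathcal O(\pi^2)$. For $i\notin S$, SC keeps $\gamma-|g^i|$ bounded away from zero. The median formula in the proof of Lemma 2.1 then gives $R^i=x^i$, so $|x^i|\le\pi$ and $i\in I^+$.

By Lemma 3.1, $t_k\gtrsim\pi^\delta$. Since $\delta<1$, we get $|x^i-t_kg^i|\le t_k\gamma$ for $i\notin S$, and hence $x_{k+1}\in\mathcal M_*$. The same lemma gives $\|x_{k+1}-x_k\|=\mathcal O(\pi^{1-\delta})$. So there are iterates in $\mathcal M_*$ arbitrarily close to $x^*$.

*One step on the manifold.* Let $x=x_k\in\mathcal M_*$ be close to $x^*$, and let $\bar H=[\nabla^2f(x)]_{S\times S}$. Then $G_t=0$, $\Gamma_t=0$ and $\|v\|=\pi$. The solution $\bar x$ nearest to $x$ is also close to $x^*$. By SC it lies in $\mathcal M_*$, and it has the same signs as $x$.

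Put $e=[x-\bar x]_S$. The error bound and the Lipschitz Hessian give $\|e\|=\mathcal O(\pi)$ and $v=\bar He+\mathcal O(\pi^2)$. From $(\bar H+\mu I)p=v+r-\Lambda p$ we obtain
$$
\|p\|\le\|e\|+\mathcal O(\pi^2/\mu)+\big(\tau+\mathcal O(\pi^2/\mu)\big)\|p\| ,
$$
so $\|p\|=\mathcal O(\pi)$. In particular, no coordinate in $S$ is truncated.

By (2), $v^Tp\ge p^T\bar Hp+(1-\tau)\mu\|p\|^2$. Since $\|p\|=o(\mu)$,
$$
\psi(x)-\psi(x(1))\ge v^Tp-\tfrac12p^T\bar Hp-\mathcal O(\|p\|^3)\ge\tfrac12v^Tp .
$$
Thus $t_k=1$, and
$$
\pi_{k+1}\le\|v-\bar Hp\|+\mathcal O(\|p\|^2)=\|\mu p+\Lambda p-r\|+\mathcal O(\pi_k^2)=\mathcal O(\pi_k^{1+\delta}).
$$

*Convergence.* We have found a ball $U$ around $x^*$ and a constant $C$ such that $x_k\in U\cap\mathcal M_*$ implies
$$
x_{k+1}\in\mathcal M_*,\qquad\|x_{k+1}-x_k\|\le C\pi_k,\qquad\pi_{k+1}\le\min\{\pi_k/2,\ C\pi_k^{1+\delta}\}.
$$
Choose $x_{k_0}\in\mathcal M_*$ so close to $x^*$ that the ball of radius $2C\pi_{k_0}$ around it lies in $U$. By induction, all later iterates stay in $U\cap\mathcal M_*$, and they form a Cauchy sequence. Its limit is the limit point $x^*$, and $\|x_k-x^*\|\le2C\pi_k$ for $k\ge k_0$. Finally, $\pi_k\le(L+2)\|x_k-x^*\|$ because the proximity operator is nonexpansive. The claimed order follows. ∎
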